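\documentclass[review,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Finite time anti-synchronization of large complex-valued neural networks with random phases and asynchronous delays: a sharp gain threshold for delayed coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum-norm criteria for finite time anti-synchronization of delayed neural networks require gains that exceed the absolute row sums of the weights. For $n$ neurons with weights of size $n^{-1/2}$, these gains grow like $\sqrt n$. We determine the gains that a typical complex-valued network needs. The weights have independent uniform phases and prescribed moduli of size $O(n^{-\eps})$, with bounded Euclidean row and column norms. Each connection has its own time-varying delay, bounded above and away from zero. The activations are odd and Lipschitz, and the delayed ones have Lipschitz derivatives. Delays and initial functions do not depend on the phases. For the usual delay-free sign controller, we give a criterion consisting of one Gaussian integral per neuron, in which $n$ does not appear. Under it, with probability tending to one, the error is exactly zero after time $(2c)^{-1}\ln\ln n+O(1)$, where $c$ is the least linear damping. This time bound cannot be improved in general. For purely delayed coupling and a linear-plus-sign controller, the criterion is sharp: if its inequalities are reversed with a fixed margin, there are admissible activations, delays and initial functions for which the error is unbounded with probability tending to one.
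\end{abstract}
\end{frontmatter}

\section{Introduction}

In a complex-valued neural network (CVNN), every connection weight has a modulus and a phase. Stability criteria usually bound the input of a neuron by the triangle inequality, and so treat all incoming signals as if they were in phase. When a neuron has many inputs, this discards a large amount of cancellation.

The loss is most visible in the control of master-slave networks. There one asks that the difference of the two states vanish, which is synchronization (SYN), or that their sum vanish, which is anti-synchronization (A-SYN). If each connection has its own time-varying delay, the delays are called asynchronous. The delayed coupling is then no longer a matrix applied to one state vector, and the standard tool is the weighted maximum norm, or $\{\xi,\infty\}$-norm \cite{liuchen}.

For convergence in finite time, Wang and Chen \cite{wangchen} use a delay-free controller with a sign term and divide the motion into two phases. Liu and Li \cite{liuli} carry this method over to CVNNs with asynchronous delays, and \cite{liu20} treats unbounded delays and adaptive gains. The conditions of \cite{liuli} ask both the linear gain and the sign gain to dominate absolute row sums of the weights. Liu and Li observe that their example still converges with far smaller linear gains. This raises the question of which gains are really needed, and whether they must grow with the network.

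A different line of work studies networks with random weights. The mean-field theory of \cite{scs} replaces the input of each neuron by a Gaussian process. Such limits are justified in \cite{bag,ms} for noisy dynamics on a fixed time interval, and in \cite{ct} with constant delays between populations. Universality in the law of the weights is studied in \cite{touboul}. Limits of this kind do not decide finite time A-SYN. They describe averages over the neurons for a bounded time, whereas finite time A-SYN requires every error component to vanish exactly and forever.

In this paper, we keep the model and the controller of \cite{liuli}, prescribe the moduli of the weights, and draw their phases at random. We assume that the individual weights are small, that the delays stay away from zero, and that the delayed activations have Lipschitz derivatives. All other data are fixed independently of the phases. Let $\xi_j$ bound the initial error of neuron $j$, and let $\kappa_j$ be the \emph{Euclidean} norm of its incoming weights, weighted by $\xi$ and the Lipschitz constants. Let $c_j$ be its linear damping, $H_j$ its external input, and $K_j$ the rectangle of values of its sign term. The criterion is that, with a fixed margin,
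\[
\big(\E\,\dist(\kappa_jZ+2H_j,K_j)^2\big)^{1/2}<c_j\xi_j,\qquad j=1,\dots,n,
\]
where $Z$ is a standard complex Gaussian variable. Theorem \ref{th1} shows that, for large $n$ and with high probability, it gives exact A-SYN in time $O(\ln\ln n)$. Theorem \ref{th2} proves the converse, for every admissible pattern of moduli, when the coupling is purely delayed and the controller has no power term. To our knowledge, no sharp gain threshold for finite time convergence of such networks was known.

The proof uses the cavity method of spin glass theory \cite{mpv}, also used in \cite{touboul}. Three further arguments are needed. First, the randomly phased delay operator is bounded, up to logarithms, on paths of bounded variation, and the sign feedback is Lipschitz in the same norm. Second, this makes the cavity approximation accurate enough to reach the sliding phase at all neurons at once. Third, asynchronous delays can supply fresh randomness, which extends the converse to infinite time. Gaussian integrals of the same form govern phase transitions in compressed sensing \cite{dmm,almt}.

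Section \ref{model} gives the model and the assumptions. Section \ref{main} contains the results and their proofs. Section \ref{example} evaluates the threshold in an example, and Section \ref{conclude} concludes.

\textit{Notations.} We write $v=v^R+iv^I$ for $v\in\CC$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The variables $Z^R,Z^I$ are independent centered Gaussians with variance $1/2$. The letter $C$ denotes positive constants that depend only on the fixed parameters, and all asymptotic statements are uniform in the remaining data. A quantity is \emph{negligible} if it is $O(n^{-Q})$ for every $Q$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\section{Model description}\label{model}

For $j=1,\dots,n$, the master and slave networks are
\begin{align}
\dot x_j&=-d_jx_j+\sum_{k=1}^na_{jk}f_k(x_k(t))+\sum_{k=1}^nb_{jk}g_k(x_k(t-\tau_{jk}(t)))+H_j,\label{master}\\
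\dot y_j&=-d_jy_j+\sum_{k=1}^na_{jk}f_k(y_k(t))+\sum_{k=1}^nb_{jk}g_k(y_k(t-\tau_{jk}(t)))+H_j+u_j.\label{slave}
\end{align}
The states, the inputs $H_j$, the controls $u_j$ and the matrices $A=(a_{jk})$, $B=(b_{jk})$ are complex. The A-SYN error is $e_j=x_j+y_j$.

\begin{mydef}
The networks achieve A-SYN in finite time if there is $t_*$ such that $e(t)=0$ for all $t\ge t_*$. The least such $t_*\geq0$ is the settling time.
\end{mydef}

We fix $L\ge1$, $\tau\ge1$ and $0<\eps\le1/2$, independently of $n$.

\begin{asu}\label{a1}
The functions $f_k,g_k:\CC\to\CC$ are odd and Lipschitz, with constants $\lambda_k,\gamma_k\le L$. Each $g_k$, regarded as a map of $\mathbb R^2$, has an $L$-Lipschitz derivative.
\end{asu}

\begin{asu}\label{a2}
The delays are measurable, $1/L\le\tau_{jk}(t)\le\tau$, and $1/L\le d_j\le L$. The initial functions of $x_j$ and $y_j$ on $[-\tau,0]$ are continuous and bounded by $L$.
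\end{asu}

\begin{asu}\label{a3}
The moduli $|a_{jk}|,|b_{jk}|$ are at most $Ln^{-\eps}$. Every row and column of $A$ and of $B$ has Euclidean norm at most $L$. The phases of the weights are independent and uniform on $[0,2\pi]$. The moduli and all other data are deterministic.
\end{asu}

These assumptions allow, for example, any directed graph with in- and out-degrees $n^{2\eps}$ and weights of modulus $n^{-\eps}$. The activations may be unbounded, the master need not be stable, and there is no bound on the rate of change of the delays.

We use three standard inequalities for independent uniform phases $\phi_k$. For fixed $v_k\in\CC^2$, Hoeffding's inequality \cite{blm} gives
\begin{equation}\label{hoeff}
\PP\Big(\Big|\sum_ke^{i\phi_k}v_k\Big|>u\Big(\sum_k|v_k|^2\Big)^{1/2}\Big)\le8e^{-u^2/8}.
\end{equation}
For fixed $n_1\times n_2$ matrices with $\|\sum_kE_kE_k^*\|\le v$ and $\|\sum_kE_k^*E_k\|\le v$,
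\begin{equation}\label{tropp}
\PP\Big(\Big\|\sum_ke^{i\phi_k}E_k\Big\|>u\Big)\le(n_1+n_2)e^{-u^2/(2v)}.
\end{equation}
This is the bound of \cite{tropp} for random signs, which applies because independent sign changes preserve the law of the phases. Finally, a uniform phase is a Lipschitz function of a Gaussian variable. By Gaussian concentration \cite{blm}, every $1$-Lipschitz real function $\psi$ of the vector of phases therefore satisfies
\begin{equation}\label{conc}
\PP(|\psi-\E\psi|>u)\le2e^{-u^2/(4\pi)}.
\end{equation}

\section{Main results}\label{main}

We use the controller of \cite{liuli}, with the same linear and power gains in the real and imaginary parts:
\begin{equation}\label{control}
\begin{aligned}
u_j^R&=-\sign(e_j^R)\big[\mu_j|e_j^R|+\rho_j|e_j^R|^\beta+\bar\eta_j\big],\\
u_j^I&=-\sign(e_j^I)\big[\mu_j|e_j^I|+\rho_j|e_j^I|^\beta+\tilde\eta_j\big].
\end{aligned}
\end{equation}
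Here $0<\beta<1$, and $\sign(0)=[-1,1]$ in the sense of Filippov. We require
\begin{equation}\label{gains}
0\le\mu_j,\rho_j\le L,\qquad 2|H_j^R|+\tfrac1L\le\bar\eta_j\le L,\qquad 2|H_j^I|+\tfrac1L\le\tilde\eta_j\le L.
\end{equation}
Put
\[
c_j=d_j+\mu_j,\qquad c=\min_jc_j,\qquad K_j=\{v\in\CC:|v^R|\le\bar\eta_j,\ |v^I|\le\tilde\eta_j\}.
\]
The inclusion $2H_j\in K_j$, which (\ref{gains}) imposes with a margin, is necessary for $e\equiv0$ to be a solution. For $s\ge0$ and $\xi\in[1/L,L]^n$, define
\begin{align*}
D_j(s)&=\big(\E\,\dist(sZ+2H_j,K_j)^2\big)^{1/2},\\
\kappa_j&=\Big(\sum_{k=1}^n\big(|a_{jk}|^2\lambda_k^2+|b_{jk}|^2\gamma_k^2\big)\xi_k^2\Big)^{1/2}.
\end{align*}
The function $D_j$ is convex, nondecreasing and $1$-Lipschitz, and $D_j(0)=0$.

\subsection{The criterion}

\begin{thm}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} and (\ref{gains}) hold, and fix $0<\theta<1$ and $Q>0$. Suppose that $\xi\in[1/L,L]^n$ satisfies
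\begin{equation}\label{crit}
D_j(\kappa_j)\le\theta c_j\xi_j,\qquad j=1,\dots,n,
\end{equation}
and that one of the following holds:
\begin{itemize}
\item[(a)] $|e_k(t)|\le\xi_k$ for all $k$ and all $t\in[-\tau,0]$;
\item[(b)] $2\sup|f_k|\le\lambda_k\xi_k$ and $2\sup|g_k|\le\gamma_k\xi_k$ for all $k$.
\end{itemize}
Then there are $C$ and $n_0$, depending only on $L,\tau,\eps,\theta,Q$, such that for $n\ge n_0$, with probability at least $1-n^{-Q}$,
\[
e(t)=0\qquad\text{for all }\ t\ge\frac{\ln\ln n}{2c}+C.
\]
\end{thm}

The proof needs four lemmas, which use only Assumptions \ref{a1}--\ref{a3} and (\ref{gains}). Throughout, $n$ is large and
\[
T=(\ln\ln n)^2,\qquad \ell=(\ln n)^{3/5},\qquad M=\exp\big((\ln n)^{2/3}\big).
\]
For every constant $C$, the number $e^{-\ell^2/C}$ is negligible, $e^{C\ell T}=o(M)$, and $M^{CT}=n^{o(1)}$. The symbol $n^{o(1)}$ always denotes a deterministic bound.

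Let $z_k=(x_k,e_k)\in\CC^2$ and $\mathbf f_k(z_k)=(f_k(x_k),\,f_k(x_k)-f_k(x_k-e_k))$, and define $\mathbf g_k$ in the same way. For a path $z$, put
\[
F_j[z](t)=\sum_ka_{jk}\mathbf f_k(z_k(t))+\sum_kb_{jk}\mathbf g_k(z_k(t-\tau_{jk}(t))).
\]
Let $G_j[z](t)$ be the second component of this vector, and let $S_j[z](t)$ be the Euclidean norm of the $2n$ summands of $G_j[z](t)$. We omit $[z]$ for the actual solution. Since the activations are odd,
\begin{equation}\label{err}
\dot e_j\in-c_je_j+G_j(t)+2H_j-N_j(e_j),
\end{equation}
where $N_j$ consists of the sign and power terms of (\ref{control}). The whole system thus has the form
\begin{equation}\label{sys}
\dot z_j\in F_j[z](t)-\mathcal M_j(z_j).
\end{equation}
Here $\mathcal M_j$ acts on each of the four real coordinates as a maximal monotone graph, and its values are bounded by $C(1+|z_j|)$. On successive intervals of length $1/L$ the delayed terms are known, so (\ref{sys}) has a unique global absolutely continuous solution \cite{brezis}.

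For a path $w$, write
\[
\langle w\rangle_t=\Big(\sum_k\sup_{s\le t}|w_k(s)|^2\Big)^{1/2},\qquad
V_w(t)=\Big(\sum_k\Big(\int_0^t|\dot w_k|\,ds\Big)^2\Big)^{1/2},
\]
with $V_w(t)=0$ for $t\le0$. If $w$ vanishes on $[-\tau,0]$, then $\langle w\rangle_t\le V_w(t)$.

\begin{lem}\label{l1}
W.o.p.\ $\|A\|\le\ell$. For each fixed $t\ge0$, w.o.p.\ all absolutely continuous paths $w$ that vanish on $[-\tau,0]$ satisfy
\begin{equation}\label{op}
\Big(\sum_j\Big|\sum_kb_{jk}w_k(t-\tau_{jk}(t))\Big|^2\Big)^{1/2}\le(\ln n)^2\,V_w(t-1/L).
\end{equation}
\end{lem}

\begin{proof}
The first claim is (\ref{tropp}) with $v=L^2$. For the second, we use the dyadic decomposition of Rademacher and Menshov.

For each $k$, arrange the $n$ times $t-\tau_{jk}(t)$ in increasing order, and consider the $n$ successive increments of $w_k$, starting from time $-\tau$. Each value $w_k(t-\tau_{jk}(t))$ is the sum of an initial segment of these increments. Such a segment is a disjoint union of at most $J=1+\lfloor\log_2n\rfloor$ dyadic blocks of $\{1,\dots,n\}$. Let $p_{jk}$ be the indicator vector of these blocks. It is deterministic, and $|p_{jk}|^2\le J$.

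Let $\omega_{k,I}$ be the sum of the increments of $w_k$ in the block $I$. Blocks of the same length are disjoint, so $|\omega|^2\le JV_w(t-1/L)^2$. The left side of (\ref{op}) equals $|\widetilde B\omega|$, where
\[
\widetilde B=\sum_{j,k}b_{jk}\,\mathbf e_j(\mathbf e_k\otimes p_{jk})^T
\]
and $\mathbf e_j$ are the coordinate vectors. This matrix has at most $2n^2$ columns. By the row and column bounds on $B$, inequality (\ref{tropp}) applies with $v=JL^2$. Hence $\|\widetilde B\|\le\ell\sqrt J$ w.o.p., and $\ell J\le(\ln n)^2$.
\end{proof}

We next clamp one neuron. Let $\mathcal P_j$ be the set of paths $\zeta:[-\tau,T]\to\CC^2$ that equal $z_j$ on $[-\tau,0]$ and are absolutely continuous on $[0,T]$, with $\int_0^T|\dot\zeta|^2\le M$. For $\zeta\in\mathcal P_j$, let $z^{j,\zeta}$ have $j$-th component $\zeta$, and let its other components solve (\ref{sys}) with the given initial functions. Write $z^j$ for the case in which $\zeta$ is constant on $[0,T]$. \emph{These paths do not depend on the phases in row $j$ of $A$ and $B$.}

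Paths in $\mathcal P_j$ satisfy $|\zeta(t)-\zeta(s)|\le\sqrt{M|t-s|}$ on $[0,T]$. Rounding their values on a time grid of mesh $n^{-\eps/2}/(CM)$ shows that $\mathcal P_j$ contains a deterministic $n^{-\eps/4}$-net $\mathcal N_j$ for the supremum norm, with
\[
\ln|\mathcal N_j|\le CMTn^{\eps/2}.
\]
Call a time $t\in[0,T]$ \emph{good} if (\ref{op}) holds and, for all $j$ and all $\zeta\in\mathcal N_j$,
\begin{align}
|F_j[z^j](t)|&\le\ell\times(\text{Euclidean norm of its $2n$ summands}),\label{g2}\\
|F_j[z^{j,\zeta}](t)-F_j[z^j](t)|&\le n^{-\eps/2}\langle z^{j,\zeta}-z^j\rangle_t.\label{g3}
\end{align}
Condition on the rows other than $j$ and apply (\ref{hoeff}). Then (\ref{g2}) holds w.o.p. The summands in (\ref{g3}) have Euclidean norm at most $Cn^{-\eps}\langle z^{j,\zeta}-z^j\rangle_t$, so each instance of (\ref{g3}) fails with probability at most $8\exp(-n^{\eps}/C)$. By a union bound, each fixed time is good w.o.p.

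By Fubini's theorem and Markov's inequality, there is an event $\Omega$ of overwhelming probability on which $\|A\|\le\ell$ and the bad times in $[0,T]$ have negligible measure.

\begin{lem}\label{l2}
Assume that $\Omega$ holds, that $t\le T$, and that $\int_0^t|\dot z_k|^2\le M$ for all $k$.
\begin{itemize}
\item[(i)] Let $z'$ solve (\ref{sys}) with the same initial functions and an added forcing $q=(q_k)$. Then $\langle z-z'\rangle_t\le n^{o(1)}\int_0^t|q|\,ds$.
\item[(ii)] For $\zeta\in\mathcal P_j$, we have $\langle z-z^{j,\zeta}\rangle_t\le n^{o(1)}\sup_{s\le t}|z_j(s)-\zeta(s)|$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $v$ be one real coordinate of $z_k-z_k'$. Then $\dot v=\varphi-m$, where $\varphi$ is the difference of the inputs and $mv\ge0$ by monotonicity. Where $v\ne0$, we have $\frac d{dt}|v|\le|\varphi|-|m|$. Where $v=0$, we have $\dot v=0$ almost everywhere. In both cases
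\[
|\dot v|+\tfrac d{dt}|v|\le2|\varphi|.
\]
Put $V=V_{z-z'}$. Integration and Minkowski's inequality give, for $s\le t$,
\[
V(s)\le4\int_0^s\big(|F[z]-F[z']|+|q|\big).
\]
The path $w_k=\mathbf g_k(z_k)-\mathbf g_k(z_k')$ satisfies
\[
|\dot w_k|\le C|\dot z_k-\dot z_k'|+C|z_k-z_k'|\,|\dot z_k|,
\]
so $V_w\le CMV$. At good times we apply (\ref{op}). At bad times the same inequality holds with constant $L\sqrt n$, by Cauchy--Schwarz. Therefore
\[
V(s)\le4\int_0^s|q|+C\ell\int_0^sV+CMT(\ln n)^2\,V(s-1/L).
\]
Gronwall's inequality gives $V(s)\le M^3\big(\int_0^s|q|+V(s-1/L)\big)$. Iterating at most $LT+1$ times proves (i), because $M^{CT}=n^{o(1)}$.

(ii) Apply the same argument to the neurons $k\ne j$, and treat the change of the input from neuron $j$ as a forcing. By the column bounds, its norm is at most $C\sup_{s\le t}|z_j(s)-\zeta(s)|$.
\end{proof}

\begin{lem}\label{l3}
On $\Omega$, for all $j$ and all $t\in[0,T]$,
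\[
\int_0^T|\dot z_j|^2\le M,\qquad|z_j(t)|\le M,\qquad|F_j(t)|\le n,\qquad\langle z-z^j\rangle_T\le n^{o(1)}.
\]
Moreover, on $\Omega$ and at every good time,
\begin{equation}\label{cav}
|F_j(t)-F_j[z^j](t)|\le n^{-\eps/5}.
\end{equation}
\end{lem}

\begin{proof}
Let $t^*$ be the largest time in $[0,T]$ with $\int_0^{t^*}|\dot z_k|^2\le M$ for all $k$. Up to $t^*$ we have $|z_k|\le M$ and $|F_k|\le C\sqrt nM\le n$. Lemma \ref{l2}(ii) gives $\langle z-z^j\rangle_{t^*}\le n^{o(1)}$.

The path $z_j$ stopped at $t^*$ belongs to $\mathcal P_j$. Choose $\zeta\in\mathcal N_j$ within $n^{-\eps/4}$ of it. Then $\langle z-z^{j,\zeta}\rangle_{t^*}\le n^{-\eps/4+o(1)}$. At a good time $t\le t^*$, Cauchy--Schwarz and (\ref{g3}) yield
\[
|F_j(t)-F_j[z^j](t)|\le C\langle z-z^{j,\zeta}\rangle_t+n^{-\eps/2}\langle z^{j,\zeta}-z^j\rangle_t\le n^{-\eps/5}.
\]

It remains to show that $t^*=T$. Put $m(t)=1+\max_k\sup_{s\le t}|z_k(s)|$. The summands in (\ref{g2}) have Euclidean norm at most $Cm(t)+Cn^{-\eps}\langle z-z^j\rangle_t\le Cm(t)$. Up to $t^*$, it follows that $|\dot z_j|\le C\ell m(t)$ at good times, while $|\dot z_j|\le2n$ at bad times. By Gronwall's inequality, $m(t^*)\le Ce^{C\ell T}$. Hence $\int_0^{t^*}|\dot z_j|^2=o(M)$ for all $j$, which forces $t^*=T$.
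\end{proof}

For a random variable $Y$, write $\|Y\|_q=(\E[1_\Omega|Y|^q])^{1/q}$. Define the deterministic quantities
\[
r_j(t)=\|e_j(t)\|_2,\qquad\sigma_j(t)=\|S_j(t)\|_2,\qquad\delta_n=n^{-\eps/6}.
\]
Because the moduli and the delays are deterministic,
\begin{equation}\label{sigma}
\sigma_j(t)^2\le\sum_k|a_{jk}|^2\lambda_k^2\,r_k(t)^2+\sum_k|b_{jk}|^2\gamma_k^2\,r_k(t-\tau_{jk}(t))^2.
\end{equation}

\begin{lem}\label{l4}
For each $j$ and each $t\in[0,T]$:
\begin{itemize}
\item[(i)] w.o.p.\ $|S_j(t)-\sigma_j(t)|\le n^{-\eps/2}$;
\item[(ii)] uniformly in $u\ge1$, the probability that $|G_j(t)|>u(\sigma_j(t)+\delta_n)$ is at most $8e^{-u^2/8}$ plus a negligible term;
\item[(iii)] $\big|\,\|\dist(G_j(t)+2H_j,K_j)\|_2-D_j(\sigma_j(t))\big|\le\delta_n$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Take two vectors of phases $\phi,\phi'\in\Omega$, with solutions $z,z'$. Then $z'$ solves the system with phases $\phi$ and an added forcing. By Lemma \ref{l3} and the row bounds, this forcing has norm at most $CM|\phi-\phi'|$. Lemma \ref{l2}(i) gives
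\[
|S_j[z](t)-S_j[z'](t)|\le Cn^{-\eps}\langle z-z'\rangle_T\le n^{-\eps+o(1)}|\phi-\phi'|.
\]
Extend $S_j(t)$ from $\Omega$ to all phases, with the same Lipschitz constant and with values in $[0,CM]$. By (\ref{conc}), the extension is w.o.p.\ within $\frac12n^{-\eps/2}$ of its root mean square. That root mean square differs negligibly from $\sigma_j(t)$.

(ii) Put $G^\circ=G_j[z^j](t)$ and $S^\circ=S_j[z^j](t)$. On $\Omega$ we have $|S^\circ-S_j(t)|\le n^{-\eps+o(1)}$. Hence the event
\[
\Omega'=\Big\{|S^\circ-\sigma_j(t)|\le2n^{-\eps/2},\ \ \max_k\sup_{s\le T}|z_k^j(s)|\le n^{\eps/10}\Big\}
\]
holds w.o.p. It depends only on the rows other than $j$. Given those rows, $G^\circ=\sum_ke^{i\phi_k}v_k$ with fixed $v_k$ and $\sum_k|v_k|^2=(S^\circ)^2$. Now (ii) follows from (\ref{hoeff}) and (\ref{cav}).

(iii) On $\Omega'$ we have $\sum_k|v_k|^3\le n^{-9\eps/10+o(1)}$. The function $\psi(v)=\dist(v+2H_j,K_j)^2$ has a $2$-Lipschitz gradient. Convolution with a symmetric mollifier of width $n^{-\eps/4}$ changes it by $O(n^{-\eps/2})$ and makes its third derivatives $O(n^{\eps/4})$.

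The variables $e^{i\phi_k}$ and $Z$ have the same mean and covariance. Replacing the summands one at a time by Gaussians, as in Lindeberg's method, we obtain on $\Omega'$
\[
\E[\psi(G^\circ)\mid\text{other rows}]=D_j(S^\circ)^2+O(n^{-\eps/2}).
\]
Since $D_j$ is $1$-Lipschitz, $(\E[1_{\Omega'}\psi(G^\circ)])^{1/2}=D_j(\sigma_j(t))+O(n^{-\eps/4})$. Finally, $|G^\circ|\le n$ on $\Omega'$, $|G_j(t)|\le n$ on $\Omega$, and (\ref{cav}) holds w.o.p. Replacing $(\Omega',G^\circ)$ by $(\Omega,G_j(t))$ therefore changes this root mean square by $O(n^{-\eps/5})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
For $\nu\in N_j(e_j)$ and $v\in K_j$, we have $\mathrm{Re}(\bar e_j(v-\nu))\le0$. Taking for $v$ the point of $K_j$ nearest to $G_j+2H_j$, we get from (\ref{err})
\begin{equation}\label{int1}
|e_j(t)|\le e^{-c_jt}|e_j(0)|+\int_0^te^{-c_j(t-s)}\dist(G_j(s)+2H_j,K_j)\,ds.
\end{equation}
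Put $\eta_0=1/(2L)$. The rectangle $K_j$ contains the disc with center $2H_j$ and radius $2\eta_0$. Hence, almost everywhere on $\{e_j\ne0\}$,
\begin{equation}\label{slide}
\tfrac d{dt}|e_j|\le-c|e_j|-\eta_0+(|G_j|-\eta_0)^+.
\end{equation}
Integrate this from $s$, or from the last zero of $e_j$ in $[s,t]$ if there is one. With $\eta_1=\eta_0(1-e^{-c})/c$, we obtain for $t\ge s+1$
\begin{equation}\label{int2}
|e_j(t)|\le\big(e^{-c(t-s)}|e_j(s)|-\eta_1\big)^++\int_s^te^{-c(t-u)}(|G_j(u)|-\eta_0)^+du.
\end{equation}

\emph{Step 1: decay in mean square.} We apply the $\{\xi,\infty\}$-norm to the root mean square errors. Let
\[
U(t)=\max_j\frac{r_j(t)}{\xi_j},\qquad \bar U(t)=\sup_{t-\tau\le s\le t}U(s).
\]
By (\ref{sigma}), $\sigma_j\le\kappa_j\bar U$. By (\ref{int1}) and Lemma \ref{l4}(iii), for $t\le T$,
\begin{equation}\label{ms}
r_j(t)\le e^{-c_jt}r_j(0)+\int_0^te^{-c_j(t-s)}\big(D_j(\sigma_j(s))+\delta_n\big)ds.
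\end{equation}

We claim that $\sigma_j\le\kappa_j$ on $[0,T]$. In case (b), this follows from the definition of $S_j$. In case (a), we have
\[
D_j(\sigma_j)\le\theta c_j\xi_j+\kappa_j(\bar U-1)^+,\qquad \delta_n\le(1-\theta)c_j\xi_j.
\]
So (\ref{ms}) gives $(U(t)-1)^+\le C\int_0^t(\bar U-1)^+$. By Gronwall's inequality $U\le1$, and the claim follows.

Convexity and $D_j(0)=0$ now give $D_j(\sigma_j)\le\theta c_j\xi_j\bar U$. Choose $\alpha\in(0,1/L)$ with $\theta'=\theta e^{\alpha\tau}/(1-\alpha L)<1$, and put $W=\sup_{-\tau\le t\le T}e^{\alpha t}U(t)$. Since $\delta_ne^{\alpha T}\le1$, inequality (\ref{ms}) yields $W\le C+\theta'W$. Thus $\sigma_j(t)+\delta_n\le Ce^{-\alpha t}$ on $[0,T]$.

\emph{Step 2: the sign term accelerates the decay.} Fix an integer $q\ge1$. Lemma \ref{l4}(ii) and the bound $|G_j|\le n$ on $\Omega$ give $\|G_j(t)\|_{2q}\le C_qe^{-\alpha t}$. By (\ref{int1}), also $\|e_j(t)\|_{2q}\le C_q$. Apply (\ref{int2}) with $s=t/2$, and use $(v-\eta)^+\le\eta^{1-q}v^q$ for $v\ge0$. For $2\le t\le T$, this gives
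\[
r_j(t)\le C_q\big(e^{-qct/2}+e^{-q\alpha t/2}\big).
\]
Take $q$ large. By (\ref{sigma}) and $\delta_n\le e^{-2cT}$,
\[
\sigma_j(t)+\delta_n\le Ce^{-2ct},\qquad0\le t\le T.
\]

\emph{Step 3: all errors become polynomially small.} Apply Lemma \ref{l4}(ii) with $u$ a large multiple of $\sqrt{\ln n}$. Then use a union bound over $j$, Fubini's theorem and Markov's inequality. With probability at least $1-n^{-Q}$, the event $\Omega$ holds and
\begin{equation}\label{field}
\max_j|G_j(t)|\le C\sqrt{\ln n}\,e^{-2ct}
\end{equation}
for all $t\in[0,T]$ outside a set of measure at most $n^{-4}$. On that set, $|G_j|\le n$.

The right side of (\ref{field}) is below $\eta_0$ from a time $t_1=(4c)^{-1}\ln\ln n+C$ onward. By (\ref{int1}), $|e_j(t_1)|\le C\sqrt{\ln n}\,e^{-ct_1}$. Now use (\ref{int2}) with $s=t_1$. Its first term vanishes from a time $t_2=(2c)^{-1}\ln\ln n+C$ onward, and its second term is at most $n^{-3}$. Hence $|e_j|\le n^{-3}$ on $[t_2,t_2+\tau]$ for all $j$.

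\emph{Step 4: exact convergence.} This step is deterministic and corresponds to the second phase in \cite{wangchen,liuli}. As long as all errors have been at most $n^{-2}$ during the preceding $\tau$ units of time, we have $|G_j|\le C/n<\eta_0$. By (\ref{slide}), each $|e_j|$ is then nonincreasing, and it decreases at rate at least $\eta_0$ while it is positive. By continuity, this situation persists for all $t\ge t_2+\tau$. Therefore $e(t)=0$ for all $t\ge t_2+\tau+1$.
\end{proof}

\subsection{Sharpness of the criterion}

\begin{thm}\label{th2}
Let Assumption \ref{a3} and (\ref{gains}) hold, with $A=0$, $\rho_j=0$ and $1/L\le d_j\le L$. Let $g_k(v)=\gamma_kv$ with $0\le\gamma_k\le L$, and fix $0<\theta<1$. Suppose that $\xi\in[1/L,L]^n$ satisfies
\begin{equation}\label{rev}
D_j(\kappa_j)\ge\theta^{-1}c_j\xi_j,\qquad j=1,\dots,n.
\end{equation}
Take the initial functions $x_j\equiv0$, $y_j\equiv\xi_j$. Then there are $\tau=\tau(L,\theta)$ and deterministic piecewise affine delays $\tau_{jk}(t)\in[1,\tau]$ such that, with probability $1-o(1)$, the error is unbounded on $[0,\infty)$. In particular, A-SYN is never achieved on this event.
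\end{thm}

\begin{proof}
We say that the connection $(j,k)$ \emph{reads} the time $t-\tau_{jk}(t)$. For $v\in\CC^n$, put
\[
[v]_j=\Big(\sum_k|b_{jk}|^2\gamma_k^2|v_k|^2\Big)^{1/2},\qquad X(v)=\min_j\frac{[v]_j}{\kappa_j}.
\]
Since $D_j(s)\le s$, condition (\ref{rev}) gives $\kappa_j\ge\theta^{-1}c_j\xi_j\ge L^{-2}$. Set
\[
X_*=1+3L^3\sum_{p\ge1}\theta^{p/4},
\]
and choose $p_0$ with $\theta^{-p_0/2}\ge2X_*+2$. Then choose $h$ large, depending only on $L$, $\theta$ and $p_0$.

\emph{Step 1: the error reaches a large constant level.} For $0\le p<p_0$, let all connections read the time $ph-1$ during $[ph,(p+1)h)$. In applying Lemma \ref{l4}, we continue this rule for all $p$. This does not affect the solution up to time $p_0h$.

Put $r^p=(r_j(ph-1))_j$. On the $p$-th interval, $G_j$ is constant in time and $\sigma_j=[r^p]_j$. There (\ref{err}) has an equilibrium $e_j^*$ with
\[
c_j|e_j^*|=\dist(G_j+2H_j,K_j),
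\]
and $|e_j-e_j^*|$ decays at exponential rate at least $c_j$, by monotonicity. By (\ref{ms}) and $D_j(s)\le s$, all $r_j$ on $[0,p_0h]$ are bounded by a constant $C_0$ that depends on $L$ and $p_0$ but not on $h$. Enlarging $C_0$, we get from Lemma \ref{l4}(iii)
\[
r_j^{p+1}\ge c_j^{-1}D_j([r^p]_j)-C_0e^{-(h-1)/L}-o(1).
\]
By convexity, $D_j(s\kappa_j)\ge s\theta^{-1}c_j\xi_j$ for $s\ge1$. Also $r^0_j=\xi_j-o(1)$. For large $h$, induction gives $r_j^p\ge\theta^{-p/2}\xi_j$ for $1\le p\le p_0$.

Put $t^+=p_0h-1$, $t^-=0$ and $\Delta^0=\frac12(e(t^+)-e(t^-))$. Lemma \ref{l4}(i), at time $p_0h$, shows that w.o.p.
\begin{equation}\label{start}
X(\Delta^0)\ge\tfrac12\big(\theta^{-p_0/2}-1-o(1)\big)\ge X_*.
\end{equation}

\emph{Step 2: the delays supply fresh randomness.} Divide $[p_0h,\infty)$ into periods of length $2h+1$. Consider a period starting at $t_0$, with two given times $t^\pm\le t_0-1$, and put $\Delta=\frac12(e(t^+)-e(t^-))$.

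Each connection draws a fair sign $s_{jk}$ and a uniform number $v_{jk}\in[0,1]$, independently of everything else. It reads $t^{s_{jk}}$ until time $t_0+h+v_{jk}$, and it reads $t^{-s_{jk}}$ for the rest of the period. The two times for the next period are $t_0+h$ and $t_0+2h$, and $\Delta'$ denotes the corresponding half-difference. All the delays so defined lie in $[1,\tau]$, with $\tau=(p_0+3)h+2$.

Apart from the term $2H_j-N_j$, which has modulus at most $3L$, equation (\ref{err}) is linear. Variation of constants gives
\begin{equation}\label{rec}
|c_j\Delta_j'-P_j-W_j|\le3L,\qquad W_j=\sum_kb_{jk}\gamma_k\Delta_k\,s_{jk}\chi_j(v_{jk}).
\end{equation}
Here $P_j$ is determined by the phases and the earlier periods, and
\[
\chi_j(v)=1-\tfrac12e^{-c_jh}+\tfrac12e^{-2c_jh}-e^{-c_j(h-v)}.
\]

Condition on the phases and the earlier periods, and suppose that $X(\Delta)>0$. Define $\iota$ by $1-3\iota=\theta^{1/2}$. The $W_j$ are independent and centered. For large $h$,
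\[
(1-\iota)[\Delta]_j^2\le\E|W_j|^2\le[\Delta]_j^2,\qquad\E|W_j|^4\le3[\Delta]_j^4.
\]
Put $Y_j=\min\{|P_j+W_j|/[\Delta]_j,\Lambda\}$, where $\Lambda=\Lambda(\theta)\ge4^4$ is large. We claim that $\E Y_j^2\ge1-2\iota$, whatever the value of $P_j$. If $|P_j|\le\Lambda^{1/4}[\Delta]_j$, the inequality $\min(y,\Lambda)^2\ge y^2-y^4/\Lambda^2$ gives $\E Y_j^2\ge1-\iota-C/\Lambda$, with an absolute constant $C$. Otherwise, Chebyshev's inequality gives $Y_j\ge2$ with probability at least $3/4$. This proves the claim.

By (\ref{rec}), $|\Delta_j'|\ge(\theta^{-1}X(\Delta)Y_j-3L^3)\xi_j$. Therefore
\begin{equation}\label{mult}
X(\Delta')\ge mX(\Delta)-3L^3,\qquad m=\theta^{-1}\min_l\Big(\sum_j\pi_{lj}Y_j^2\Big)^{1/2},
\end{equation}
where $\pi_{lj}=|b_{lj}|^2\gamma_j^2\xi_j^2/\kappa_l^2$. For each $l$, these weights sum to one and are at most $Cn^{-2\eps}$. Hoeffding's inequality for bounded independent variables gives
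\begin{equation}\label{typ}
\PP(m<\theta^{-3/4})\le n\exp(-n^{2\eps}/C).
\end{equation}

Since there are infinitely many periods, we must also bound the loss in an exceptional one. Some coefficient $|b_{jk}\gamma_k\Delta_k|$ is at least $[\Delta]_j/\sqrt n$, and $\chi_j(v_{jk})$ has a bounded density. Conditioning on all the other variables gives $\PP(Y_j\le y)\le C\sqrt n\,y$. As $m\ge\min_jY_j$, we get $m>0$ almost surely and $\E m^{-1/2}\le Cn^{3/2}$. By (\ref{typ}) and Cauchy--Schwarz,
\begin{equation}\label{neg}
\E m^{-1/4}\le\theta^{3/16}+o(1)\le\theta^{1/8}.
\end{equation}
If $X(\Delta)=0$, we put $m=\theta^{-1}$, and (\ref{mult})--(\ref{neg}) still hold.

\emph{Step 3: the growth never stops.} Let $\Delta^p$ be the half-difference after $p$ periods, and let $\Pi_p$ be the product of the first $p$ multipliers $m$. The bound (\ref{neg}) holds conditionally on the past, so Markov's inequality gives
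\[
\PP(\Pi_p<\theta^{-p/4})\le\theta^{p/16}.
\]
Use this for $p>n$, and use (\ref{typ}) in the first $n$ periods. With probability $1-o(1)$, we then have $\Pi_p\ge\theta^{-p/4}$ for every $p$. Together with (\ref{start}) and (\ref{mult}), this gives
\[
X(\Delta^p)\ge\Pi_p\Big(X(\Delta^0)-3L^3\sum_{l=1}^p\Pi_l^{-1}\Big)\ge\theta^{-p/4}\qquad\text{for all }p.
\]
Hence the error is unbounded.

The signs and switching times are independent of the phases. By Fubini's theorem, some fixed realization of them gives the same conclusion with probability $1-o(1)$ over the phases. This realization defines the deterministic delays.
\end{proof}

For identical neurons, the two theorems leave only the case of equality undecided.

\begin{cor}\label{cor}
Let Assumption \ref{a3} and (\ref{gains}) hold, with $A=0$ and $\rho_j=0$. Suppose that every row of $B$ has Euclidean norm $\sigma$. Suppose also that $\sigma$ and $d_j,\mu_j,H_j,K_j$ do not depend on $j$ or $n$, and write $D=D_j$. Fix $r\in[1/L,L]$, and consider $1$-Lipschitz activations and initial errors bounded by $r$.
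\begin{itemize}
\item[(i)] If $D(\sigma r)<cr$, then for every fixed $\tau$ and all such data satisfying Assumptions \ref{a1} and \ref{a2}, the probability of finite time A-SYN tends to $1$.
\item[(ii)] If $D(\sigma r)>cr$, then for some fixed $\tau$ and some such data, this probability tends to $0$.
\end{itemize}
\end{cor}

\begin{proof}
Apply Theorems \ref{th1} and \ref{th2} with $\xi_j=r$ and $\gamma_k=1$.
\end{proof}

\begin{rem}\label{rtime}
The settling time in Theorem \ref{th1} is attained up to an additive constant. Take $n$ even, $A=0$, $H_j=\rho_j=0$, $g_k(v)=v$, $\tau_{jk}\equiv1$ and $c_j=c\ge1$. Let $|b_{jk}|=n^{-1/2}$ for $k\le n/2<j$, and let the other weights vanish. Let $e_k(t)=-t$ on $[-1,0]$. Then (\ref{crit}) and (a) hold with $\xi_j=1$ and $\theta=2^{-1/2}$.

The first $n/2$ errors vanish for $t\ge0$. For $j>n/2$, we have $G_j(t)=(1-t)^+B_j$, where the sums $B_j=\sum_kb_{jk}$ are independent. By the Berry--Esseen theorem, $\max_jB_j^R\ge C^{-1}\sqrt{\ln n}$ with probability tending to one. For the maximizing $j$ and $t\ge1$,
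\[
e_j^R(t)\ge C^{-1}\sqrt{\ln n}\,e^{-ct}-L/c.
\]
So the settling time is at least $(2c)^{-1}\ln\ln n-C$.
\end{rem}

\begin{rem}
The usual design rule in sliding mode control makes the sign gain dominate the disturbance. Theorem \ref{th1} does not require this. In Remark \ref{rtime}, the largest disturbance tends to infinity while the gain is constant. The power term is not needed either, since $\rho_j=0$ is allowed.
\end{rem}

\begin{rem}
By conditioning, Theorem \ref{th1} also applies to random moduli, delays and initial functions that are independent of the phases. In particular, it applies to independent complex Gaussian weights of variance $\sigma^2/n$, with probability tending to one. Their moduli satisfy Assumption \ref{a3} with $\eps=1/3$ and $L>\sigma$, and their row norms are $\sigma+o(1)$, with probability tending to one.
\end{rem}

\begin{rem}
The guarantee differs in kind from that of \cite{liuli}, which holds for every $n$, for the given weights, and for all delays and initial functions at once. Theorem \ref{th1} is asymptotic, and its exceptional set of phases may depend on the delays and the initial functions. Assumption \ref{a1} also excludes delayed activations with corners.
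\end{rem}

\section{An example}\label{example}

The threshold can be evaluated in closed form, so no simulation is used here. In Corollary \ref{cor}, let $H_j=0$ and $\bar\eta_j=\tilde\eta_j=\eta$. Integrating the real and imaginary parts separately gives
\[
D(s)^2=s^2\,\Theta\Big(\frac{\sqrt2\,\eta}{s}\Big),\qquad
\Theta(u)=(1+u^2)\operatorname{erfc}\Big(\frac u{\sqrt2}\Big)-\sqrt{\frac2\pi}\,u\,e^{-u^2/2}.
\]
The function $\Theta$ decreases strictly from $1$ to $0$ on $[0,\infty)$. If $c\ge\sigma$, every fixed $\eta>0$ suffices for every fixed $r$. If $c<\sigma$, the critical sign gain is
\begin{equation}\label{etastar}
\eta_*=\frac{\sigma r}{\sqrt2}\,\Theta^{-1}\Big(\frac{c^2}{\sigma^2}\Big).
\end{equation}

Now take a fully connected network with
\[
d_j=1,\qquad|b_{jk}|=\frac{2.5}{\sqrt n},\qquad g_k(v)=\tanh v^R+i\tanh v^I.
\]
The conditions of \cite[Theorem 1]{liuli} force every sign gain to be at least $2.5\sqrt n$, and some linear gain to exceed $2.5\sqrt n-1$.

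Case (b) of Theorem \ref{th1} holds with $\xi_j=2\sqrt2$, so that $\kappa_j=5\sqrt2$. Choose $\mu_j=\rho_j=0$ and $\eta=5$. Since $\Theta(1)\approx0.1507$,
\[
\frac{D_j(\kappa_j)}{c_j\xi_j}=2.5\sqrt{\Theta(1)}\approx0.970<1.
\]
Thus the controller $u_j=-5\sign(e_j^R)-5i\sign(e_j^I)$ achieves A-SYN in time $\frac12\ln\ln n+O(1)$, with probability tending to one. This holds for any prescribed delays and initial functions that satisfy Assumption \ref{a2}.

For the whole class of $1$-Lipschitz activations in Assumption \ref{a1}, with initial errors at most $2\sqrt2$, formula (\ref{etastar}) gives $\eta_*\approx4.86$. Every fixed positive gain below $\eta_*$ fails for some admissible data.

\section{Conclusion}\label{conclude}

For large CVNNs with small weights and random phases, under Assumptions \ref{a1}--\ref{a3}, finite time A-SYN with asynchronous time-varying delays needs only gains that are independent of the size of the network. The absolute row sums of the maximum-norm criteria are replaced by Euclidean row norms inside a Gaussian integral, and the settling time is at most $(2c)^{-1}\ln\ln n+O(1)$. For purely delayed coupling and a linear-plus-sign controller, the criterion is sharp over the admissible activations, delays and initial functions. It remains open to find the exact threshold when instantaneous coupling or the power term is present, to find it for a prescribed saturating activation, and to treat graphs of logarithmic degree.

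\end{document}
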